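\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{natbib,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\R{\mathbb{R}}
\def\MN{\mathcal{M}_N}
\def\MD{\mathcal{M}_D}
\def\E{\mathbb{E}}
\def\cov{\mathrm{cov}}

\begin{document}

\title[]{Markov Models of Alternative Acyclic Directed Mixed Graphs Have Arbitrary Singularities and NP-Hard Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the set of probability distributions that satisfy the global Markov property with respect to one of Pe\~{n}a's alternative acyclic directed mixed graphs. For Richardson's original graphs, this set is smooth and has an explicit parameterization. We show that for the alternative graphs it can have any singularity defined by integer polynomials, even at a faithful distribution. This holds for Gaussian and for binary random variables, and for graphs that are at most two edges away from a chain graph. It follows that some Gaussian models are not a union of countably many linear structural equation models of any kind. Finally, we show that the dimension of the Gaussian model is NP-hard to compute, already for graphs that are one edge away from a chain graph.
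\end{abstract}

\maketitle

\section{\bf Introduction}

The Markov model of a graph is the set of probability distributions in which all its separations hold as independences. For most families of acyclic graphs, this set is well understood. The Gaussian Markov model of an Andersson-Madigan-Perlman chain graph (AMP CG) is parameterized by block-recursive linear regressions \citep{AMP2001}, and almost all its members are faithful \citep{Levitz2001}. The acyclic directed mixed graphs (ADMGs) of \citet{Richardson2003}, called original below, behave equally well. Each is Markov equivalent to a maximal ancestral graph, whose structural equations parameterize the Gaussian Markov model as a smooth manifold with one dimension per node and per edge \citep[Section 8]{RS2002}. Their discrete Markov models are smooth too \citep{ER2014}.

\citet{Pena2016} obtains the alternative ADMGs from AMP CGs by permitting semidirected cycles and double edges. He gives them a global Markov property, and proves in his Theorem 11 that it is satisfied by linear structural equations whose errors follow an undirected graphical model. The results above suggest the next steps: a converse to that theorem, possibly after changing the graph or the equations, then smoothness, and then a dimension formula for scoring graphs. We show that the first two steps are impossible, and that no dimension formula can be evaluated in polynomial time unless P $=$ NP. Specifically, we prove the following for alternative ADMGs.
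\begin{itemize}
\item Every real algebraic set defined over the integers is, up to a smooth factor, an open subset of a Gaussian Markov model. All its singularities occur at faithful distributions (Theorem \ref{the:gaussian}).
\item Some Gaussian Markov model is not a union of countably many rationally parameterized families (Corollary \ref{cor:rational}).
\item The dimension of the Gaussian Markov model is NP-hard to compute (Theorem \ref{the:hard}).
\item The same singularities occur at faithful distributions of binary random variables. If the state spaces may grow, then a single graph with 11 nodes has them all (Theorem \ref{the:discrete}).
\end{itemize}

The closest earlier results are of two kinds. The first kind exhibits particular singular models. \citet{Drton2009a} finds singularities in a discrete AMP CG model, and \citet{DX2010} study the singular Gaussian independence models over four variables. The second kind descends from the universality theorem of \citet{Mnev1988} for point configurations, an instance of what \citet{Vakil2006} calls Murphy's law. \citet{BDKS2019} ask whether Gaussian independence structures are universal. \citet{Boege2021} encodes polynomial systems into lists of Gaussian independence and dependence statements by von Staudt's constructions, which we use as well. \citet{Clarke2021} connect point configurations with discrete independence models that have hidden variables. In these works, the statements need not be the separations of any graph. Here there are no hidden variables, and we must impose all and only the separations of an acyclic graph. To our knowledge, no family of graphical Markov models has been shown to be universal before.

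Section \ref{sec:preliminaries} fixes the terminology. Section \ref{sec:incidence} defines the graphs that we use and determines all their separations. Sections \ref{sec:gaussian} and \ref{sec:discrete} treat their Gaussian and discrete models. Section \ref{sec:discussion} lists what remains open. The proofs are collected in the appendix.

\section{\bf Preliminaries}\label{sec:preliminaries}

From now on, ADMG means alternative ADMG. Thus, an ADMG $G$ over a finite set $V$ has directed and undirected edges, no loops and no directed cycles. Two nodes may be joined by both a directed and an undirected edge. If this never happens, then $G$ is simple. A cycle is semidirected if it has directed edges and they all point the same way along it. An ADMG without semidirected cycles is an AMP CG. We identify a node with the set that contains just that node. We write $Pa_G(X)$ for the parents of the nodes in $X \subseteq V$, and $An_G(X)$ for their ancestors, including $X$ itself.

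\citet{Pena2016} gives four equivalent separation criteria, of which we use the third. The graph $G[X]$ consists of the subgraph induced by $An_G(X)$, together with all the undirected paths that start in $An_G(X)$. The undirected graph $G[X]^a$ has the same nodes. It joins two nodes $\alpha$ and $\beta$ when they are adjacent in $G[X]$, or when $G[X]$ has a path
\[
\alpha \ra \gamma \la \beta, \qquad \alpha \ra \gamma - \beta, \qquad \alpha - \gamma \la \beta \qquad \text{or} \qquad \alpha \ra \gamma - \delta \la \beta.
\]
For disjoint $X, Y, Z \subseteq V$, the separation $X \ci_G Y | Z$ holds when every path between $X$ and $Y$ in $G[X \cup Y \cup Z]^a$ meets $Z$. A distribution $p$ satisfies the global Markov property with respect to $G$ if $X \ci_G Y | Z$ always implies the independence $X \ci_p Y | Z$. It is faithful to $G$ if the reverse implication holds as well.

The Gaussian Markov model $\MN(G)$ is the set of positive definite matrices $\Sigma$ such that $\mathcal{N}(0,\Sigma)$ satisfies the global Markov property. Given finite state spaces with at least two states each, the discrete Markov model $\MD(G)$ is the set of strictly positive distributions that satisfy it. Both models are semialgebraic sets, and dimension means dimension as a semialgebraic set. Openness and density refer to the relative Euclidean topology. The faithful distributions form an open subset of either model.

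An \emph{integer variety} is the set $S \subseteq \R^r$ of common zeros of finitely many polynomials with integer coefficients. A \emph{rational isomorphism} is a bijection between two subsets of Euclidean spaces such that it and its inverse are given by rational functions without poles on those subsets. We say that a model \emph{has the singularity $(S,s)$ at $p$} if, for some $N$, there is a bijection from a neighbourhood of $p$ in the model to a neighbourhood of $(s,0)$ in $S \times \R^N$ that maps $p$ to $(s,0)$, and it and its inverse are restrictions of real analytic maps.

\section{\bf Global Markov Property for Incidence ADMGs}\label{sec:incidence}

Let $m, l \geq 1$, $d \in \{2,3\}$ and $I \subseteq \{1,\ldots,m\} \times \{1,\ldots,l\}$. We read $(i,j) \in I$ as saying that the $i$-th point lies on the $j$-th line. The \emph{incidence ADMG} $G(I,d)$ has the nodes $A=\{A_1,\ldots,A_m\}$, $W=\{W_1,\ldots,W_d\}$ and $B=\{B_1,\ldots,B_l\}$, and the following edges:
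\begin{itemize}
\item an undirected edge between any two nodes in $A$, and between any two nodes in $B$,
\item $A_i \ra W_1$ for all $i$, and $A_i \ra B_j$ for all $(i,j) \notin I$,
\item $W_1 \ra \ldots \ra W_d$ and $W_1 - W_d$, and
\item $W_k - B_j$ for all $k \geq 2$ and all $j$.
\end{itemize}
When $d=3$, we only admit those $I$ for which every node in $A$ has a child in $B$. Figure \ref{fig:example} shows two examples. Note that $G(I,3)$ is simple. Note also that deleting the $d-1$ directed edges within $W$ leaves an AMP CG, whose connectivity components are $A$ and $W \cup B$.

\begin{figure}
\centering
\begin{tabular}{|c|c|}
\hline
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A_1$};
\node at (1.3,0) (W1) {$W_1$};
\node at (2.8,0) (W2) {$W_2$};
\node at (4.1,0) (B) {$B_1$};
\node at (0,-1.4) {};
\path[->] (A) edge (W1);
\path[->] (W1) edge (W2);
\path[-] (W1) edge [bend left] (W2);
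\path[-] (W2) edge (B);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A_1$};
\node at (1.3,0) (W1) {$W_1$};
\node at (2.6,0.6) (W2) {$W_2$};
\node at (2.6,-0.6) (W3) {$W_3$};
\node at (4.3,0.6) (B1) {$B_1$};
\node at (4.3,-0.6) (B2) {$B_2$};
\path[->] (A) edge (W1);
\path[->] (W1) edge (W2);
\path[->] (W2) edge (W3);
\path[-] (W1) edge (W3);
\path[-] (W2) edge (B1);
\path[-] (W2) edge (B2);
\path[-] (W3) edge (B1);
\path[-] (W3) edge (B2);
\path[-] (B1) edge (B2);
\path[->] (A) edge [bend right=40] (B2);
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{Incidence ADMGs with $I=\{(1,1)\}$, for $d=2$ (left) and $d=3$ (right).}\label{fig:example}
\end{figure}

\begin{theorem}\label{the:separations}
Let $G=G(I,d)$, and let $X$, $Y$ and $Z$ be disjoint sets of nodes with $X, Y \neq \emptyset$. Then, $X \ci_G Y | Z$ if and only if, possibly after swapping $X$ and $Y$,
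\begin{itemize}
\item[(i)] $X \subseteq A$ and $Y \subseteq B$,
\item[(ii)] $Pa_G(Y \cup (Z \cap B)) \subseteq Z$, and
\item[(iii)] $Z \cap W = \emptyset$ or $W \subseteq Z$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:markov}
A distribution $p$ satisfies the global Markov property with respect to $G=G(I,d)$ if and only if, for all non-empty $Y \subseteq B$,
\[
Y \ci_p A \setminus Pa_G(Y) \,|\, Pa_G(Y) \qquad \text{and} \qquad Y \ci_p A \setminus Pa_G(Y) \,|\, Pa_G(Y) \cup W.
\]
\end{corollary}

So each independence is required twice, with and without $W$, although no node in $W$ is separated from any other node. For the left graph in Figure \ref{fig:example}, the separations are $A_1 \ci B_1 | \emptyset$ and $A_1 \ci B_1 | W$. This pair is familiar from linear feedback systems \citep{Spirtes1995}.

\section{\bf Gaussian Markov Models of ADMGs}\label{sec:gaussian}

By successive regressions, every regular zero-mean Gaussian distribution over $A \cup W \cup B$ can be written uniquely as
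\begin{equation}\label{eq:regressions}
A = \eta_A, \qquad W = PA + \eta_W, \qquad B = \Gamma A + LW + \eta_B
\end{equation}
where $\eta_A$, $\eta_W$ and $\eta_B$ are independent Gaussian vectors with positive definite covariance matrices $\Phi$, $\Psi$ and $\Omega$. The six matrices vary independently, and the map that sends them to $\Sigma$ is a rational isomorphism. Let $P_i$ be the $i$-th column of $P$, and $L_j$ the $j$-th row of $L$. Define
\[
C(I,d) = \{ (P,L) : L_j P_i = 0 \text{ for all } (i,j) \in I \}.
\]
The next two theorems describe the whole Markov model of an incidence ADMG, and locate the faithful distributions in it.

\begin{theorem}\label{the:model}
The distribution in Equation (\ref{eq:regressions}) is in $\MN(G(I,d))$ if and only if $(P,L) \in C(I,d)$ and $\Gamma_{ji}=0$ for all $(i,j) \in I$.
\end{theorem}

\begin{theorem}\label{the:faithful}
Let $G=G(I,d)$ and $(P,L) \in C(I,d)$. If some $P_i$ or $L_j$ is zero, then no distribution with these $P$ and $L$ is faithful to $G$. Otherwise, consider the members of $\MN(G)$ whose pair of coefficient matrices has the form $(gPD, D'Lg^{-1})$, where $g$, $D$ and $D'$ are invertible and the last two are diagonal. The faithful distributions are dense among them.
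\end{theorem}

For $d=3$ and non-zero vectors, $L_jP_i=0$ says that a point of the projective plane lies on a line. Such conditions can express addition and multiplication. This leads to our first main result.

\begin{theorem}\label{the:gaussian}
Given the equations of an integer variety $S$, one can construct in polynomial time a simple ADMG $G$ with the following properties.
\begin{itemize}
\item[(i)] Deleting two edges turns $G$ into an AMP CG.
\item[(ii)] An open subset $U$ of $\MN(G)$ is rationally isomorphic to $S \times O$, where $O$ is a non-empty open subset of a Euclidean space.
\item[(iii)] For every $s \in S$, the faithful distributions are dense in the part of $U$ that corresponds to $\{s\} \times O$.
\end{itemize}
In particular, for every $s \in S$, the model $\MN(G)$ has the singularity $(S,s)$ at a faithful distribution.
\end{theorem}

For instance, if $S$ is a cone and $s=0$, then the tangent cone of the model at that distribution is linearly isomorphic to $S \times \R^N$. The tangent cone governs the limit distribution of the likelihood ratio statistic \citep{Drton2009b}. Therefore, assuming faithfulness does not restore the regularity on which the usual $\chi^2$ approximation rests.

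We now turn to the converse of \citet[Theorem 11]{Pena2016}. A \emph{rational family} is the image of an open subset of a Euclidean space under a rational map with real coefficients and no poles on that subset. The covariance matrices produced by the structural equations of an alternative or original ADMG form a rational family. This remains true if we add latent variables, feedback loops, or conditioning on selection variables.

\begin{corollary}\label{cor:rational}
There is a simple ADMG $G$ such that every countable union of rational families contained in $\MN(G)$ misses some Gaussian distribution that is faithful to $G$.
\end{corollary}

In contrast, the Gaussian Markov model of an AMP CG or an original ADMG is a single rational family.

\subsection{\bf Dimension of the Gaussian Markov Models}

Let $\nu(G)$ be the number of nodes plus the number of edges of $G$. This is the number of parameters in the structural equations of $G$, and it equals $\dim \MN(G)$ when $G$ is an AMP CG. Let $H$ be the bipartite graph over $A \cup B$ that joins $A_i$ and $B_j$ if and only if $(i,j) \in I$. Let $c(H-T)$ be the number of connected components left after deleting the nodes in $T$ from $H$.

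\begin{theorem}\label{the:dimension}
Let $G=G(I,2)$. Then,
\[
\dim \MN(G) = \nu(G) - 1 + \max_{T \subseteq A \cup B} \big( c(H-T) - |T| \big)
\]
whereas the faithful distributions form a set of dimension $\nu(G)-1+c(H)$.
\end{theorem}

For example, take $m=3$ and $l=1$, and let $I$ contain all three pairs. Then, $G$ has six nodes and nine edges. The faithful distributions have dimension 15, but the model has dimension 16. The latter is attained by the distributions in which $B_1$ is independent of all the other variables. So the result of \citet{Levitz2001} that almost every Gaussian Markov distribution is faithful does not extend from AMP CGs to ADMGs.

The maximum in Theorem \ref{the:dimension} also appears in the dimension formula for binomial edge ideals \citep{Herzog2010}. It is closely related to toughness, which is hard to compute for bipartite graphs \citep{KLM1996}. The appendix gives a direct reduction.

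\begin{theorem}\label{the:hard}
It is NP-hard to decide whether $\dim \MN(G) \geq k$ for a given ADMG $G$ and integer $k$, even if deleting one edge turns $G$ into an AMP CG.
\end{theorem}

The learning algorithm of \citet{Pena2016} charges one unit per edge. By Theorem \ref{the:hard}, charging the dimension of the Markov model instead would make it NP-hard to evaluate the penalty of a single graph.

\section{\bf Discrete Markov Models of ADMGs}\label{sec:discrete}

In the discrete case, the configuration is indexed by the states of the random variables instead of by the nodes, and thus much smaller graphs suffice. A \emph{five-block ADMG} is an incidence ADMG with $d=2$ and $l=4$, in which $A$ is partitioned into non-empty blocks $A^0,\ldots,A^4$ and $Pa_G(B_j)=A^j$ for $j=1,\ldots,4$. The six variables in $W \cup B$ are taken to be binary.

\begin{theorem}\label{the:discrete}
For every integer variety $S$, there is an integer $k$ with the following property. Let $G$ be a five-block ADMG in which every block has at least $k$ joint states. Then, for every $s \in S$, the model $\MD(G)$ has the singularity $(S,s)$ at a faithful distribution.
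\end{theorem}

If each block consists of $\lceil \log_2 k \rceil$ binary variables, then the whole model is binary. If each block is a single variable, then $G$ has 11 nodes and does not depend on $S$. In both cases, deleting $W_1 \ra W_2$ leaves an AMP CG. The proof relies on Mn\"ev's theorem, whereas the proof of Theorem \ref{the:gaussian} does not.

\section{\bf Discussion}\label{sec:discussion}

Separation, the global Markov property and its validity for structural equations all carry over from AMP CGs to alternative ADMGs. We have shown that the Gaussian parameterization, smoothness and dimension formula do not, and that the discrete Markov models can be arbitrarily singular too. Since the graphs in Theorem \ref{the:gaussian} are simple, semidirected cycles cause Gaussian universality without the help of double edges.

Our results concern the Markov model. The distributions given by the structural equations remain a rational family, but they may be a very special part of that model. In an incidence ADMG they all have $\operatorname{rank} P \leq 1$, because $A$ affects $W$ only through $W_1$. That is, all the points of the configuration coincide.

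We leave two questions open. First, our graphs have non-adjacent nodes that no set separates, a possibility noted by \citet[Section 3]{Pena2016}. We do not know whether the Gaussian Markov model is always smooth when there are no such pairs. Second, we do not know whether the two edges in Theorem \ref{the:gaussian} can be reduced to one.

\section*{\bf Appendix: Proofs}

\begin{proof}[\bf Proof of Theorem \ref{the:separations}]
Let $Q=An_G(X \cup Y \cup Z)$ and $K=G[X \cup Y \cup Z]^a$.

Assume (i)-(iii), and let $\alpha \in A \setminus Z$. The nodes in $B$ have no children, and those in $W$ have no descendants outside $W$. Hence, $Q \cap B = Y \cup (Z \cap B)$ and, by (iii), $Q \cap W = Z \cap W$. By (ii), $\alpha$ has no child in $Q$ if $Z \cap W=\emptyset$, and its only child in $Q$ is $W_1$ if $W \subseteq Z$. The undirected edges at $\alpha$ end in $A$, where no node has a parent. The parents of $W_1$ are in $A$, its only undirected edge ends in $W_d$, and the only parent of $W_d$ is in $W$. Therefore, every neighbour of $\alpha$ in $K$ is in $A \cup (Z \cap W)$. So a path in $K$ that starts in $X$ and avoids $Z$ stays in $A$, and $X \ci_G Y|Z$.

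Conversely, assume that $X \ci_G Y|Z$. Since $G[\cdot]^a$ is monotone, $\alpha \ci_G \beta|Z$ for all $\alpha \in X$ and $\beta \in Y$. If (i)-(iii) hold for all these pairs, then they hold for $X$ and $Y$. So we may assume that $X$ and $Y$ are single nodes. Nodes that are adjacent in $G$ are not separated. The remaining pairs are the following.

\begin{description}
\item[Case 1] $A_i$ and $W_d$. Then, $W_1 \in Q$, and $A_i \ra W_1 - W_d$ makes the pair adjacent in $K$.

\item[Case 2] $W_1$ and $B_j$. If $W_d \notin Z$, then the path $W_1 - W_d - B_j$ in $K$ avoids $Z$. Otherwise $W_2 \in Q$, and $W_1 \ra W_2 - B_j$ makes the pair adjacent in $K$.

\item[Case 3] $A_i$ and $W_2$ with $d=3$. Then, $W_1 \in Q$. Let $B_j$ be a child of $A_i$. The pair is adjacent in $K$ due to $A_i \ra B_j - W_2$ if $B_j \in Z$, and due to $A_i \ra W_1 - W_3 \la W_2$ if $W_3 \in Z$. Otherwise, the path $A_i - W_3 - B_j - W_2$ in $K$ avoids $Z$.

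\item[Case 4] $A_i$ and $B_j$. If (ii) fails, then $G$ has an edge $A_k \ra B_h$ with $A_k \notin Z$ and $B_h \in B_j \cup Z$. In $K$, the node $A_k$ is adjacent to $B_j$, and it is equal or adjacent to $A_i$. So the pair is not separated. If (iii) fails, then $W_1 \in Q$. If moreover $W_d \notin Z$, then the path $A_i - W_d - B_j$ in $K$ avoids $Z$. If instead $W_d \in Z$, then $W \subseteq Q$. By the paths within $A_i \cup W \cup B_j$ used in Cases 1-3, every node in $W$ is then adjacent in $K$ to both $A_i$ and $B_j$. One of these nodes is outside $Z$, and so the pair is not separated.
\end{description}
Thus, only Case 4 can give a separation, and only when (ii) and (iii) hold.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:markov}]
The statements in the corollary are separations by Theorem \ref{the:separations}. Conversely, let $X$, $Y$ and $Z$ satisfy (i)-(iii), and let $Y'=Y \cup (Z \cap B)$. One of the statements is $Y' \ci_p A \setminus Pa_G(Y') | Pa_G(Y') \cup (Z \cap W)$. As $Pa_G(Y') \subseteq Z$, it yields $X \ci_p Y|Z$ by symmetry, decomposition and weak union.
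\end{proof}

By Theorem \ref{the:separations}, two sets in an incidence ADMG are separated given $Z$ as soon as all their pairs of nodes are. Hence, to prove that a Markov distribution is faithful, it suffices to show that $\alpha \ci_p \beta|Z$ fails whenever $\alpha \ci_G \beta|Z$ fails. We use this twice below.

\begin{proof}[\bf Proof of Theorem \ref{the:model}]
The conditional mean of $B$ is $\Gamma A + LW$ given $A \cup W$, and it is $(\Gamma+LP)A$ given $A$. This is the identity of \citet{Cochran1938}. The conditional covariances are constant. Hence, the two statements in Corollary \ref{cor:markov} hold for $Y$ if and only if $\Gamma_{ji}+L_jP_i=0$ and $\Gamma_{ji}=0$ whenever $B_j \in Y$ and $A_i \notin Pa_G(Y)$. Every such pair $(i,j)$ is in $I$, and every $(i,j) \in I$ arises for $Y=B_j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:faithful}]
If $P_i=0$ then $A_i \ci_p W | A \setminus A_i$, and if $L_j=0$ then $B_j \ci_p W|A$. Neither is a separation, by Theorem \ref{the:separations}.

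Assume now that no vector is zero. Allow $D$ and $D'$ to be singular. The parameters $g$, $D$, $D'$, $\Phi$, $\Psi$, $\Omega$ and the entries $\Gamma_{ji}$ with $(i,j) \notin I$ then range over an open subset of a Euclidean space, and they always give a member of $\MN(G)$. An independence $\alpha \ci_p \beta|Z$ is the vanishing of a minor of $\Sigma$, which is a rational function of these parameters. If the minor is non-zero somewhere, then its zero set is closed and nowhere dense. So it suffices to find, for each triple that is not a separation, one parameter value at which the independence fails.

Start from $D=0$, $D'=0$, $\Gamma=0$ and identity covariance matrices, so that all the variables are independent. Suppose first that $\{\alpha,\beta\}$ is not of the form $\{A_i,B_j\}$ with $(i,j) \in I$. Then, we can correlate $\alpha$ and $\beta$ while keeping the other variables independent of both, which makes them dependent given any $Z$. For a pair within $A$, $W$ or $B$, change one correlation in $\Phi$, $\Psi$ or $\Omega$. For $A_i$ and $B_j$, set $\Gamma_{ji}=1$. For $A_i$ and $W_k$, set $D_{ii}=1$ and choose $g$ such that $gP_i$ is the $k$-th unit vector. For $W_k$ and $B_j$, do likewise with $D'_{jj}$ and $L_jg^{-1}$.

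It remains to consider $A_i$ and $B_j$ with $(i,j) \in I$.

\begin{description}
\item[Case 1] Condition (ii) of Theorem \ref{the:separations} fails. Take an edge $A_k \ra B_h$ with $A_k \notin Z$ and $B_h \in B_j \cup Z$. Set $\Gamma_{hk}=1$. Set also $\Phi_{ik}=\Phi_{ki}=1/2$ if $k \neq i$, and $\Omega_{jh}=\Omega_{hj}=1/2$ if $h \neq j$. Then, $Z \setminus B_h$ is independent of $(A_i,B_j,B_h)$, and $\cov(A_i,B_h) \neq 0$. This settles the case $h=j$. If $h \neq j$, then $\cov(A_i,B_j)=0$ and $\cov(B_j,B_h) \neq 0$, and thus $\cov(A_i,B_j|B_h) \neq 0$.

\item[Case 2] Condition (iii) fails. Take $W_a \in Z$ and $W_b \notin Z$. There is a basis of $\R^d$ that starts with $P_i$, whose first $d-1$ vectors span the kernel of $L_j$, and whose last vector is mapped to 1 by $L_j$. Such a basis exists for every orthogonal pair of non-zero vectors, and so $g$ can move $(P_i,L_j)$ to any other such pair. With $D_{ii}=D'_{jj}=1$, we can therefore arrange that
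\[
W_a=A_i+\eta_{W_a}, \qquad W_b=A_i+\eta_{W_b}, \qquad B_j=W_b-W_a+\eta_{B_j}
\]
while the other variables are independent of these four. Then, $\cov(A_i,B_j|Z)=\cov(A_i,B_j|W_a)=1/2$. \qedhere
\end{description}
\end{proof}

The next lemma is von Staudt's classical construction. We need no general position argument, because $C(I,3)$ does not forbid further incidences.

\begin{lemma}\label{lem:staudt}
Given the equations of an integer variety $S \subseteq \R^r$, one can construct in polynomial time a relation $I$ that is admissible for $d=3$ and has the following property. There are matrices $P(s)$ and $L(s)$, polynomial in $s$ and with all $P_i(s)$ and $L_j(s)$ non-zero, such that
\[
(s,g,D,D') \mapsto (gP(s)D, \; D'L(s)g^{-1})
\]
is a rational isomorphism onto an open subset $U_0$ of $C(I,3)$. Here $s$ ranges over $S$, $g$ over $GL_3(\R)$, and $D$ and $D'$ over the invertible diagonal matrices with $D_{44}=1$.
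\end{lemma}

\begin{proof}
We build a list of points and lines. Each gets a standard vector, which is polynomial in $s$ and non-zero for all $s \in \R^r$. A \emph{join} appends a new line through two listed points that are projectively distinct for all $s$. A \emph{meet} appends a new point on two listed lines that are projectively distinct for all $s$. In both cases, we record the two incidences in $I$, and the new standard vector is the cross product of the two old ones.

The first four points are $q_1=(1,0,0)$, $q_2=(0,1,0)$, $q_3=(0,0,1)$ and $q_4=(1,1,1)$. We view $(x,y,1)$ as the affine point $(x,y)$, and write $[a]$ for $(a,a)$. Thus, $q_3=[0]$ and $q_4=[1]$. By joins, append the line at infinity $q_1q_2$, the axes $q_1q_3$ and $q_2q_3$, and the diagonal $q_3q_4$. Then, append the points $[s_1],\ldots,[s_r]$, and record that they lie on the diagonal.

Given $[a]$ and $[b]$, joining $[a]$ with $q_2$ gives the line $x=a$, and joining $[b]$ with $q_1$ gives the line $y=b$. These meet in $(a,b)$. Given $[a]$, $[b]$ and $[c]$, we obtain $[ab+c]$ as follows.
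\begin{enumerate}
\item Join $(1,a)$ with $q_3$, and meet the result with the line at infinity. This gives $(1,a,0)$.
\item Join $(1,a,0)$ with $(0,c)$. This gives the line $y=ax+c$.
\item Meet this line with the line $x=b$. This gives $(b,ab+c)$.
\item Join this point with $q_1$, and meet the result with the diagonal.
\end{enumerate}
The two inputs of each join or meet are distinct for all real $a$, $b$ and $c$. The operation $ab+c$ includes sums and products. So, using repeated doubling and squaring, we obtain $[f(s)]$ in polynomially many steps for any polynomial $f$ with non-negative integer coefficients. Write each equation of $S$ as $f(s)=f'(s)$ with $f$ and $f'$ of this kind. Append a new line $x=f'(s)$, and record the \emph{test incidence} that $[f(s)]$ lies on it. This completes $I$. The standard vectors satisfy the test incidences if and only if $s \in S$, and they always satisfy the others. No point is recorded on both axes and the line at infinity, since these three lines have no common point. Hence, $I$ is admissible.

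Let $U_0$ consist of the $(P,L) \in C(I,3)$ such that no vector is zero, any three of $P_1,\ldots,P_4$ are linearly independent, and the vectors of $[s_1],\ldots,[s_r]$ are outside the span of $P_1$ and $P_2$. This set is open in $C(I,3)$ and contains the image of the map. Let $(P,L) \in U_0$. There is a unique $g$ such that $gq_4=P_4$ and $gq_i$ is a non-zero multiple of $P_i$ for $i \leq 3$. In $(g^{-1}P,Lg)$, the vector of the diagonal is orthogonal to $q_3$ and $q_4$. Therefore, the vector of the point $[s_k]$ is a non-zero multiple of $(s_k,s_k,1)$ for a unique real number $s_k$. This defines $s$. By induction along the list, every vector produced by a join or meet is non-zero and orthogonal to two independent standard vectors at $s$. So it is a non-zero multiple of its own standard vector. These multiples define $D$ and $D'$, and the test incidences give $s \in S$.

Thus, the map is a bijection. In its inverse, $g$ is given by Cramer's rule, each $s_k$ is a quotient of two coordinates, and each multiple is an inner product with a standard vector divided by the squared norm of that vector. None of the denominators vanishes on $U_0$.
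\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:gaussian}]
Take $I$ and $U_0$ from Lemma \ref{lem:staudt}. The graph $G=G(I,3)$ is simple and satisfies (i). Let $U$ consist of the members of $\MN(G)$ with $(P,L) \in U_0$. By Theorem \ref{the:model} and Lemma \ref{lem:staudt}, (ii) holds with $O$ being the range of $g$, $D$, $D'$, $\Phi$, $\Psi$, $\Omega$ and the free entries of $\Gamma$. Replacing $(g,D,D')$ with $(tg,D/t,tD')$ does not change the distribution, and so the normalization $D_{44}=1$ excludes no distribution. Hence, $\{s\} \times O$ corresponds exactly to the set that Theorem \ref{the:faithful} associates with $(P(s),L(s))$. This gives (iii).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:rational}]
Apply Theorem \ref{the:gaussian} to $S=\{(x,y): x^3+y^3=1\}$, and let $\pi: U \ra S$ be the rational map given by (ii). Let $\psi$ parameterize a rational family that is contained in $\MN(G)$ and meets $U$. Then, $\psi^{-1}(U)$ is a non-empty open subset of a Euclidean space. So $\pi \circ \psi$ is a pair of rational functions that satisfies $x^3+y^3=1$ identically. If the pair were not constant, then its restriction to a suitable line would be a non-constant rational map from a line to a curve of genus one, which is impossible. Hence, the family meets just one fibre of $\pi$. There are uncountably many fibres, and each contains a faithful distribution by (iii).
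\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:dimension}]
Partition $C(I,2)$ according to the set $T \subseteq A \cup B$ of nodes whose vector is zero. Consider a connected component of $H-T$ with $t$ nodes. In the plane, a non-zero vector determines the direction orthogonal to it. So the constraints on the component say exactly that its vectors $P_i$ share one direction and its vectors $L_j$ share the orthogonal one. This leaves one direction and $t$ non-zero scalars free. Different components do not constrain each other. Thus, the part indexed by $T$ has dimension $m+l-|T|+c(H-T)$.

By Theorem \ref{the:model}, the other parameters contribute the dimension
\[
\kappa = \binom{m+1}{2} + 3 + \binom{l+1}{2} + ml - |I|.
\]
The graph has $m+l+2$ nodes and $\binom{m}{2}+\binom{l}{2}+ml-|I|+m+l+2$ edges. Hence, $\kappa+m+l=\nu(G)-1$, and the first formula follows. By Theorem \ref{the:faithful}, the faithful distributions form a dense open subset of the part of the model with $T=\emptyset$. This gives the second formula.
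\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:hard}]
Let $F$ be a non-empty undirected graph, and let $\iota$ be the size of its largest independent set. Deciding whether $\iota$ is at least a given integer is NP-hard \citep{Karp1972}. For each node $v$ of $F$, put in $H$ a hexagon whose nodes alternate between $A$ and $B$, and choose two opposite nodes $a_v \in A$ and $b_v \in B$ on it. For each edge $u-v$ of $F$, add the edges $a_u-b_v$ and $a_v-b_u$ to $H$. By Theorem \ref{the:dimension}, it suffices to show that $\max_T (c(H-T)-|T|)=\iota$.

Given an independent set of size $\iota$, let $T$ contain $a_v$ and $b_v$ for every $v$ outside it. Each of the $\iota$ intact hexagons is a component of $H-T$. Each of the other hexagons loses two nodes and leaves two components. So $c(H-T)-|T|=\iota$.

Conversely, let $T$ be arbitrary. Choose one intact hexagon from each component of $H-T$ that contains one. The corresponding nodes of $F$ are pairwise non-adjacent, and thus there are at most $\iota$ such components. Every other component contains a piece of a hexagon that meets $T$. Deleting $t \geq 1$ nodes from a cycle leaves at most $t$ pieces, and thus there are at most $|T|$ such components.
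\end{proof}

For the discrete case, we use Mn\"ev's theorem in the form of \citet[Th\'eor\`eme I.14]{Lafforgue2003}; see also \citet[Theorem 5.3]{Cartwright2015}. It states that for every affine scheme $\mathcal{S}$ of finite type over $\mathbb{Z}$, there is a matroid of rank three on a finite set $E$ with the following properties. The group $PGL_3$ acts freely on the space of its realizations by points in the projective plane, and the quotient is isomorphic to a Zariski open subset of some $\mathcal{S} \times \mathbb{A}^N$ that projects onto $\mathcal{S}$. Given a matroid of rank three on $E$, let $\mathcal{R}$ denote the set of tuples $v=(v_e)_{e \in E}$ of vectors in $\R^3$ in which every subset has the rank that the matroid prescribes.

\begin{lemma}\label{lem:mnev}
For every integer variety $S$, there is a loopless matroid of rank three such that, for every $s \in S$, the set $\mathcal{R}$ has the singularity $(S,s)$ at some $v^*$.
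\end{lemma}

\begin{proof}
Apply the theorem just stated to the equations of $S$. The fibre of the quotient over $s$ is a non-empty Zariski open subset of an affine space, and so it has a real point. The real points of the quotient have the singularity $(S,s)$ there. The matroid has four elements of which any three are independent. Otherwise, a realization would lie in the union of a line and a point, and it would be fixed by a non-trivial projective transformation. Hence, the quotient can be identified with the realizations that place these four elements at $q_1,\ldots,q_4$. Locally, $\mathcal{R}$ is the product of its real points with $GL_3(\R)$ and $|E|-1$ scale factors.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:discrete}]
Take $E$, $\mathcal{R}$ and $v^*$ from Lemma \ref{lem:mnev}, and let $k=|E| \geq 3$. We may apply an invertible linear map to $v^*$ or rescale its vectors, since these operations are automorphisms of $\mathcal{R}$. The proof has four steps.

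{\bf Step 1: Coordinates}. Let the variables in $W \cup B$ take the values $\pm 1$, and let $\chi(w)=(w_1,w_2,w_1w_2)$. Write a state of $A$ as $x=(x_0,\ldots,x_4)$, where $x_j$ is a state of $A^j$. Below, $J$ ranges over the non-empty subsets of $\{1,\ldots,4\}$, and $x_J=(x_j)_{j \in J}$. Define $P_x, L_{J,x} \in \R^3$ and $c_{J,x} \in \R$ by
\[
P_x=\E[\chi(W)|x] \qquad \text{and} \qquad \E\Big[\prod_{j \in J} B_j \,\Big|\, x,w\Big] = c_{J,x}+L_{J,x} \cdot \chi(w).
\]
Together with $p(x)$, these quantities are analytic coordinates on the set of strictly positive distributions, because
\begin{equation}\label{eq:coordinates}
p(x,w,b)=\frac{p(x)}{64}\,\big(1+P_x \cdot \chi(w)\big)\Big(1+\sum_J \big(c_{J,x}+L_{J,x} \cdot \chi(w)\big) \prod_{j \in J} b_j\Big).
\end{equation}
The distribution of any subset of $B$ is determined by the expectations of the products of its members. Moreover, $\E[\prod_{j \in J}B_j|x]=c_{J,x}+L_{J,x} \cdot P_x$. So, by Corollary \ref{cor:markov}, $p \in \MD(G)$ if and only if the following hold for all $J$:
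\begin{itemize}
\item M1: $c_{J,x}$ and $L_{J,x}$ depend on $x$ only through $x_J$.
\item M2: $L_{J,x} \cdot P_x$ depends on $x$ only through $x_J$.
\end{itemize}
We assume M1 from now on, and write $c_{J,x_J}$ and $L_{J,x_J}$. We write $j$ for the index set $\{j\}$.

For $j=1,\ldots,4$, give each state $x_j$ of $A^j$ a label $\lambda(x_j) \in E$, so that every label occurs in each of the four blocks. For $v \in \mathcal{R}$, let $\Lambda_{J,x}(v)$ be the span of the vectors $v_{\lambda(x_j)}$ with $j \in J$. Write $\Lambda_x(v)$ when $J=\{1,\ldots,4\}$. For $o \in \R^3$, say that $p$ is \emph{of type} $(v,o)$ if
\begin{equation}\label{eq:type}
L_{J,x_J} \in \Lambda_{J,x}(v) \qquad \text{and} \qquad P_x \in o+\Lambda_x(v)^\perp
\end{equation}
for all $J$ and $x$. Then, $L_{J,x_J} \cdot P_x=L_{J,x_J} \cdot o$, and so M2 holds and $p \in \MD(G)$.

{\bf Step 2: The base point}. We claim that there is a faithful distribution $p^*$ of type $(v^*,0)$ such that
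\begin{itemize}
\item G1: every $L_{j,x_j}$ is non-zero, and
\item G2: for all $x_1,\ldots,x_4$, the points $P_x$ affinely span $\Lambda_x(v^*)^\perp$ as $x_0$ varies.
\end{itemize}
In our coordinates, the distributions of type $(v^*,0)$ form an open subset of an affine space, and they include the uniform distribution. G1 and G2 fail only on proper algebraic subsets of this space, since $\dim \Lambda_x(v^*)^\perp \leq 2$ and $A^0$ has at least three states. By Equation (\ref{eq:coordinates}), each independence $\alpha \ci_p \beta|Z$ also defines an algebraic subset. It suffices to show that this subset is proper when the triple is not a separation.

Fix $e^* \in E$, and a state $x^*$ whose four labels equal $e^*$. We may assume that $v^*_{e^*}=(1,1,1)$. For each $\alpha \in A$, fix a non-zero function $\varphi_\alpha$ of $\alpha$ whose values sum to zero. The uniform distribution has all the coordinates $P$, $L$ and $c$ equal to zero. For small $\varepsilon>0$, any combination of the following changes to it is of type $(v^*,0)$:
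\begin{itemize}
\item[(a)] multiply $p(x)$ by $1+\varepsilon \varphi_\alpha \varphi_\gamma$, for distinct $\alpha, \gamma \in A$,
\item[(b)] set $c_{h,x_h}=\varepsilon \varphi_\gamma$, for a node $\gamma \in A^h$ with $h \geq 1$,
\item[(c)] set $c_{J,x_J}=\varepsilon$ for all $x_J$, for a pair $J=\{j,h\}$,
\item[(d)] set $P_{x^*}=\varepsilon(1,1,-2)$, and
\item[(e)] set $L_{j,x^*_j}=\varepsilon(1,1,1)$, for one $j$.
\end{itemize}

Suppose that $\alpha \ci_p \beta|Z$ holds for all small $\varepsilon$ under one of these changes. Then, for any functions $f$ and $f'$,
\[
\cov(f(\alpha),f'(\beta))=\cov\big(\E[f(\alpha)|Z],\E[f'(\beta)|Z]\big)=O(\varepsilon^2)
\]
because both conditional expectations differ from constants by $O(\varepsilon)$. So a covariance with a non-zero linear term in $\varepsilon$ settles a pair of nodes for all $Z$. We obtain such a covariance from (a) for two nodes in $A$, from (b) for $B_h$ and a node in $A^h$, from (c) for two nodes in $B$, and from (e) for $B_j$ and a node in $W$. We obtain it from (d) for $W_1$ and $W_2$, and also for $\alpha \in A$ and a node in $W$, taking $f$ to be the indicator that $\alpha$ agrees with $x^*$. It remains to consider $B_j$ and $\alpha \in A \setminus A^j$.

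\begin{description}
\item[Case 1] Condition (ii) of Theorem \ref{the:separations} fails. Take $\gamma \in A^h \setminus Z$ with $B_h \in B_j \cup Z$. Apply (b), together with (a) if $\gamma \neq \alpha$ and (c) if $h \neq j$. Then, $Z \setminus B_h$ is independent of $(\alpha,B_j,B_h)$, and $\mu(\alpha)=\E[\varphi_\gamma|\alpha]$ is not constant. If $h=j$, then $\E[B_j|\alpha]=\varepsilon\mu(\alpha)$. Otherwise, $\E[B_j|\alpha,B_h=1]=\varepsilon/(1+\varepsilon\mu(\alpha))$. Both expressions depend on $\alpha$.

\item[Case 2] Condition (ii) holds but (iii) fails. Then, $A^j \subseteq Z$, and we may assume by symmetry that $Z \cap W=W_1$. Apply (d) and (e). The variables in $B \setminus B_j$ are independent of all the others. Condition on $W_1=1$ and on $Z \cap A$ agreeing with $x^*$. The conditional mean of $B_j$ given $\alpha$ is then that of $\varepsilon(1+2W_2)$. If $\alpha$ disagrees with $x^*$, then $W_2$ has conditional mean zero. If $\alpha$ agrees with $x^*$, then the conditional distribution of $W_2$ is proportional to $1+\delta-\delta w_2$ for some $\delta>0$, and its mean is not zero.
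\end{description}
This proves the claim.

For each $e \in E$, fix a state $a_e$ of $A^1$ with label $e$. By G1, we can rescale $v^*$ so that $v^*_e$ is the coordinate $L_{1,a_e}$ of $p^*$. Fix also a basis $e_1,e_2,e_3$ of the matroid, and a state $x^\circ$ with labels $e_1,e_2,e_3,e_1$.

{\bf Step 3: Nearby Markov distributions}. Let $p \in \MD(G)$ be close to $p^*$, and put $v_e=L_{1,a_e}$ and $o=P_{x^\circ}$. We claim that $v \in \mathcal{R}$ and $p$ is of type $(v,o)$.

By M2, for each $j \geq 1$ and each state $a$ of $A^j$, all the points $P_x$ with $x_j=a$ lie on one affine plane $\Pi_{j,a}$ with normal $L_{j,a} \neq 0$. Fix $x_1,\ldots,x_4$, and let $\rho$ be the rank of their labels in the matroid. Ranks cannot drop under small perturbations. So, by G1 and G2, the normals of the four planes $\Pi_{j,x_j}$ have rank at least $\rho$, and the affine span of the points $P_x$ has dimension at least $3-\rho$ as $x_0$ varies. These points lie on all four planes. Therefore,
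\begin{itemize}
\item[($*$)] the four normals have rank exactly $\rho$, the four planes intersect, and the points $P_x$ affinely span their intersection.
\end{itemize}

If the four labels are equal, then ($*$) says that the four planes coincide. Hence, $\Pi_{j,a}$ depends only on $e=\lambda(a)$. Call this plane $\Pi_e$, and note that $v_e$ is a normal of it. Every non-empty set of at most three elements of $E$ is the set of labels of some $x$, and the ranks of these sets determine all the others. So $v \in \mathcal{R}$ by ($*$). The planes $\Pi_{e_1}$, $\Pi_{e_2}$ and $\Pi_{e_3}$ intersect only in $o$. Applying ($*$) to the labels $e_1,e_2,e_3,e$ shows that $o \in \Pi_e$ for all $e$. Thus, $P_x \in o+\Lambda_x(v)^\perp$ for all $x$.

Finally, fix $J$ and $x_J$. Complete $x_J$ to $x_1,\ldots,x_4$ using only labels that already occur in $x_J$. By ($*$), the points $P_x$ affinely span $o+\Lambda_{J,x}(v)^\perp$ as $x_0$ varies. By M2, they all have the same inner product with $L_{J,x_J}$. Hence, $L_{J,x_J} \in \Lambda_{J,x}(v)$, which proves the claim.

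{\bf Step 4: The local product}. By Steps 1 and 3, $\MD(G)$ is described near $p^*$ as follows. The tuple $v=(L_{1,a_e})_{e \in E}$ ranges over $\mathcal{R}$ near $v^*$. The coordinates $o=P_{x^\circ}$ and $c_{J,x_J}$ and the distribution $p(x)$ are free. Every other $L_{J,x_J}$ and every other $P_x-o$ ranges over the linear subspace that Equation (\ref{eq:type}) assigns to it.

The dimensions of these subspaces depend only on the matroid. Near $v^*$, each has a basis that is polynomial in $v$. For $\Lambda_{J,x}(v)$, take a fixed subset of the vectors $v_e$. For a non-zero $\Lambda_x(v)^\perp$, take the cross product of two vectors $v_e$ if it is a line, and the cross products of one $v_e$ with two suitable constant vectors if it is a plane. The coefficients with respect to these bases are analytic functions of $p$ by the least squares formula. Conversely, $p$ is a polynomial in $v$, these coefficients and the free coordinates. So a neighbourhood of $p^*$ in $\MD(G)$ is analytically isomorphic to the product of a neighbourhood of $v^*$ in $\mathcal{R}$ with an open subset of a Euclidean space. Lemma \ref{lem:mnev} completes the proof.
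\end{proof}

\end{document}
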